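\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}

\begin{document}

\title{Lipschitz continuity of solutions to distributed and boundary semilinear elliptic optimal control problems with degenerate mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semilinear elliptic control problems with the constraints $g_1(x,y)+\zeta_1(u)\le 0$ in the domain and $g_2(x,y)+\zeta_2(v)\le 0$ on the boundary. Here $g_i(\cdot,0)=0$, $g_{iy}'>0$, and $\zeta_i$ is increasing with $\zeta_i(0)=0$. The known Lipschitz regularity results need $\zeta_i'$ to stay away from zero. We allow a power-like degeneracy at the origin. If $\zeta_1$ vanishes to order at most three, optimal distributed controls are locally Lipschitz. If in addition $\zeta_2$ vanishes to order at most two, both controls and an adjoint state are Lipschitz up to the boundary, although the multiplier in the domain can have a singular part. Planar examples with smooth coefficients and costs show that neither order can be increased.
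\end{abstract}

\section{Introduction}

On a bounded domain $\Omega\subset\R^N$, $N\ge2$, with $C^{1,1}$ boundary $\Gamma$, consider the problem (P) of minimizing
\begin{align}
I(y,u,v)={}&\int_\Omega\Big(L(x,y)+\frac{\lambda_1}2|u|^2+\frac{\lambda_2}p|u|^p\Big)\notag\\
&+\int_\Gamma\Big(\ell(x,y)+\frac{\mu_1}2|v|^2+\frac{\mu_2}q|v|^q\Big)\tag{P.1}
\end{align}
over $(u,v)\in L^p(\Omega)\times L^q(\Gamma)$, subject to
\begin{gather}
Ay+f(x,y)=u\ \text{ in }\Omega,\qquad \partial_{\nu_A}y=v\ \text{ on }\Gamma,\tag{P.2}\\
g_1(x,y)+\zeta_1(u)\le0\ \text{ in }\Omega,\qquad g_2(x,y)+\zeta_2(v)\le 0\ \text{ on }\Gamma.\tag{P.3}
\end{gather}
Nhu, Tuan, Giang and Huong \cite{NTGH} proved that minimizers and multipliers of (P) are Lipschitz continuous. One of their hypotheses is $|\zeta_i'|\ge\rho_i>0$. We ask how flat $\zeta_1$ and $\zeta_2$ may be at the origin before the controls cease to be Lipschitz.

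The model case is $y+u^3\le0$. On the active set one has $u=(-y)^{1/3}$, which suggests only H\"older continuity. Where $u=0$ the linearized constraint is a pure state constraint, so the multiplier should be a measure, as in \cite{Casas}. The bootstrapping argument of \cite{NTGH} does not apply in this situation.

\medskip
We briefly review earlier work. Lipschitz regularity under nondegenerate mixed constraints was obtained for distributed controls by R\"osch and Tr\"oltzsch \cite{RT}. Problems with both kinds of controls were treated in \cite{GTS,Kien,NTGH}. In particular, Kien et al.\ \cite{Kien} proved H\"older continuity for $\zeta_i(t)=\epsilon_it+t^3$ with $\epsilon_i>0$, and our question includes the case $\epsilon_i=0$. Degenerate mixed constraints have been studied for ordinary differential equations, where the multipliers can be finitely additive measures; see, e.g., \cite{BC}. For pure state constraints, improved regularity of the multiplier is proved in \cite{CMV}. Closest to our adjoint equation is the work of Christof \cite{Christof} on the state equation $-\Delta y+\operatorname{sgn}(y)|y|^\alpha=u$, $0<\alpha<1$. His adjoint equation has a similar singular potential, and he leaves its Lipschitz regularity open. We do not settle that problem, since we use that feasible states of (P) have one sign.

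\medskip
We assume that $g_i(\cdot,0)=0$ and $\zeta_i(0)=0$, as in \cite{NTGH}, and also that $g_{iy}'>0$ and $\zeta_i'(t)>0$ for $t\ne0$. The remaining assumptions are listed in Section~\ref{sec:ass}. For $\zeta_i(t)=|t|^{\gamma_i-1}t$, $\gamma_i\geq 1$, Theorems~\ref{thm:main} and~\ref{thm:sharp} give the following for local minimizers $(\bar u,\bar v)$.
\begin{itemize}
\item If $\gamma_1\le3$, then $\bar u$ is locally Lipschitz in $\Omega$. This can fail for every $\gamma_1>3$.
\item If $\gamma_1\le3$ and $\gamma_2\le2$, then $\bar u$, $\bar v$ and an adjoint state are globally Lipschitz. Global Lipschitz continuity of $\bar u$ can fail whenever $2<\gamma_1\le\gamma_2$.
\item If $\gamma_1=3$, the multiplier can charge a hypersurface.
\end{itemize}
The positive results hold in every dimension and for a class of power-like functions $\zeta_i$. The counterexamples are planar. Thus with two cubic constraints, Lipschitz continuity survives in the interior but can be lost at the boundary.

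Scaling suggests these thresholds. The dead-core equation $\Delta Y=Y^{1/\gamma}$ of Alt and Phillips \cite{AP} gives $u\sim r^{2/(\gamma-1)}$, and its boundary analogue gives $v\sim r^{1/(\gamma-1)}$. However, $Y=-y$ is only a supersolution of these equations, and the adjoint state feels a potential of critical size. Our main step is to bound the adjoint state by cube and square roots of $Y$. The comparison is critical, and the maximum principle is strict only through a gradient term. We exploit this term with Moser's logarithmic test function \cite{Moser}. The passage from this bound to a gradient estimate follows a pattern familiar from free boundary problems \cite{AC}, with a variable length scale similar to that of \cite{Shen}.

\medskip
Section~\ref{sec:2} contains the assumptions and the optimality system of a regularized problem. The main theorem is proved in Section~\ref{sec:3}, and the examples are constructed in Section~\ref{sec:4}.

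\paragraph*{Notation.}
We write $\Omega_r(x)=\Omega\cap B_r(x)$, $\Gamma_r(x)=\Gamma\cap B_r(x)$, $d=\operatorname{dist}(\cdot,\Gamma)$, and $[w]_{\alpha,E}$ for the $C^{0,\alpha}(E)$-seminorm. The letters $c,C$ denote positive constants that may change from line to line, and $X\simeq X'$ means $cX\le X'\le CX$. With $a=(a_{ij})$ the coefficient matrix of $A$, we put
\[
\cL w=\operatorname{div}(a\nabla w),\qquad \cB w=-\partial_{\nu_A}w,\qquad |\xi|_a^2=a\xi\cdot\xi .
\]
The pair of inequalities $\cL w\le F$, $\cB w\le G$ means that $-\int_\Omega a\nabla w\cdot\nabla\chi\le\int_\Omega F\chi+\int_\Gamma G\chi$ for all test functions $\chi\ge0$, which need not vanish on $\Gamma$.

\section{Standing assumptions, regularized problems, and their optimality conditions}\label{sec:2}

\subsection{Standing assumptions}\label{sec:ass}

\begin{enumerate}[label=(A\arabic*)]
\item $\Omega$ is a bounded $C^{1,1}$ domain, $p>N/2$, $q>N-1$, $p,q\ge2$, and $\lambda_i,\mu_i>0$.
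\item $A=-\cL+a_0$, where $a$ is symmetric, Lipschitz and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$ is not zero.
\item $L,\ell,f$ are Carath\'eodory functions of class $C^1$ in $y$. They and their $y$-derivatives are Lipschitz in $y$ on bounded intervals, uniformly in $x$. Moreover $L,\ell\ge0$, $L(\cdot,0)$ and $\ell(\cdot,0)$ are integrable, $L_y'(\cdot,0)$ is bounded, $\ell_y'$ is locally Lipschitz on $\Gamma\times\R$, $f(\cdot,0)=0$, and $f_y'\ge0$.
\item $g_i$ and $g_{iy}'$ are locally Lipschitz on $\Ob\times\R$ for $i=1$ and on $\Gamma\times\R$ for $i=2$. On these sets $g_{iy}'>0$, and $g_i(\cdot,0)=0$.
\item $\zeta_i\in C^1(\R)$ maps $\R$ onto $\R$, $\zeta_i(0)=0$, and $\zeta_i'(t)>0$ for $t\ne0$.
\end{enumerate}

A function $\zeta$ as in (A5) is said to have \emph{order at most $m$} if $\zeta'$ is locally Lipschitz on $(0,\infty)$ and, for some $\Lambda$ and almost all small $t>0$,
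\begin{equation}\label{eq:order}
1-\Lambda t\le\frac{t\zeta'(t)}{\zeta(t)}\le m+\Lambda t,\qquad t|\zeta''(t)|\le\Lambda\zeta'(t).
\end{equation}
This covers $|t|^{\gamma-1}t$ with $1\le\gamma\le m$, locally $C^{1,1}$ functions with $\zeta'(0)>0$, and smooth functions whose zero at the origin has multiplicity at most $m$. We set
\[
m_1=3,\quad m_2=2,\quad \Theta_1(t)=\lambda_1t+\lambda_2|t|^{p-2}t,\quad\Theta_2(t)=\mu_1t+\mu_2|t|^{q-2}t .
\]

\subsection{Local elliptic estimates}

We use the following standard scaled estimates; see \cite[Chap.~8]{GT} for interior balls and \cite[Chap.~5]{Lieberman} for the conormal problem. There is $r_0>0$ such that, for all centers in $\Ob$, all $r\le r_0$, all $B,\delta\ge0$ and all $w\in H^1(\Omega_{2r})\cap C(\overline{\Omega_{2r}})$, the statements below hold. The hypotheses are imposed on $\Omega_{2r}$ and $\Gamma_{2r}$, and the latter set may be empty.
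\begin{enumerate}[label=(E\arabic*)]
\item If $w\ge0$, $r^2\cL w\le Bw+\delta$ and $r\cB w\le Bw+\delta$, then
\[
r^{-N}\int_{\Omega_r}w\le C_B\big(\inf_{\Omega_r}w+\delta\big).
\]
\item If $r^2\cL w\ge-\delta$ and $r\cB w\ge-\delta$, then $\sup_{\Omega_r}w\le C\big(r^{-N}\int_{\Omega_{2r}}w_++\delta\big)$.
\item If $|w|$, $r^2|\cL w|$ and $r|\cB w|$ are at most $\delta$, then $r^{1/2}[w]_{1/2,\Omega_r}\le C\delta$. If also $r^{1+\alpha}[\cB w]_{\alpha,\Gamma_{2r}}\le\delta$ for some $\alpha\in(0,1)$, then $r|\nabla w|\le C_\alpha\delta$ in $\Omega_r$.
\end{enumerate}

\subsection{Regularized problems}

For $\eps\in[0,1]$, let (P$_\eps$) be problem (P) with $\zeta_i$ replaced by $\zeta_i^\eps(t)=\zeta_i(t)+\eps t$, and let $\Phi_\eps$ be its set of feasible controls $z=(u,v)$. Local minimizers are understood in $L^p(\Omega)\times L^q(\Gamma)$.

The control-to-state map is completely continuous into $H^1(\Omega)\cap C(\Ob)$ \cite[Lem.~2.1]{NTGH}. Solving the constraints for $u$ and $v$, we see that $\Phi_\eps$ is weakly sequentially closed. Since $0\in\Phi_\eps$, global minimizers exist.

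Where a feasible state is positive, the controls are negative. Testing (P.2) with $y_+$ therefore gives
\begin{equation}\label{eq:sign}
y\le0\quad\text{for every feasible state.}
\end{equation}
Hence $g_i(\cdot,y)\le 0$, the constraints restrict only positive control values, and $\Phi_\eps\subset\Phi_0$. The next lemma uses a variant of the adapted penalization of \cite{Barbu}.

\begin{lemma}\label{lem:approx}
Let $\bar z$ be a local minimizer of \textup{(P)} with state $\bar y$. Replace $L$ by $L+\frac12(y-\bar y(x))^2$. Then for small $\eps>0$ the problems \textup{(P$_\eps$)} have local minimizers $z_\eps$ with $z_\eps\to\bar z$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $J$ be the original reduced cost, and let $\mathcal U$ be a closed ball around $\bar z$ such that $\bar z$ minimizes $J$ on $\Phi_0\cap\mathcal U$. By comparison with a constant, the state of $(\bar u-\sqrt\eps,\bar v)$ is at most $\bar y-c\sqrt\eps$. By (P.3), $\bar u$ and $\bar v$ are bounded above. So both constraint functions of (P$_\eps$) at this control are at most $-c\sqrt\eps+C\eps$, and the control lies in $\Phi_\eps\cap\mathcal U$ for small $\eps$.

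Let $z_\eps$ minimize the modified cost on $\Phi_\eps\cap\mathcal U$, and let $y_\eps$ be its state. Then
\[
J(\bar z)\le J(z_\eps)\le J(z_\eps)+\tfrac12\|y_\eps-\bar y\|_{L^2(\Omega)}^2\le J(\bar z)+o(1).
\]
A state determines its controls, so $z_\eps\rightharpoonup\bar z$. Each of the four control terms of $J$ is weakly lower semicontinuous and their sum converges, so each of them converges. Uniform convexity gives $z_\eps\to\bar z$. In particular $z_\eps$ is interior to $\mathcal U$ for small $\eps$.
\end{proof}

\subsection{Optimality conditions for (P$_\eps$)}

Let $\eps\in(0,1]$ and let $(y,u,v)$ be a local minimizer of (P$_\eps$). Until the end of Section~\ref{sec:3}, constants may depend on the data and on a bound for $\|u\|_{L^p}+\|v\|_{L^q}$, \emph{but not on $\eps$}. Put $H_i=(\zeta_i^\eps)^{-1}$ and
\[
Y=-y\ge0,\qquad W_i=H_i(-g_i(\cdot,y))\ge0,\qquad V_i=\frac{g_{iy}'(\cdot,y)}{(\zeta_i^\eps)'(W_i)}>0 .
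\]
By \cite[Thm.~2.1, Lem.~3.1]{NTGH}, there are an adjoint state $\phi$ and bounded multipliers $\psi_1,\psi_2\ge0$ satisfying conditions (i)--(iii) of Theorem~\ref{thm:main} below with $\zeta_i^\eps$ in place of $\zeta_i$, and $y,\phi\in W^{1,k}(\Omega)$ for all $k<\infty$. The proofs of these two results apply under (A1)--(A5). Indeed, they need only that the map $z\mapsto(u-W_1,v-W_2)$ is $C^1$, which holds because $H_i\in C^1$ and states are continuous, that $V_i\ge0$, and that $L_y'(\cdot,y)$ and $\ell_y'(\cdot,y)$ are bounded.

With $P=-\phi$ and $\Psi_i=g_{iy}'(\cdot,y)\psi_i$, the conditions read
\begin{equation}\label{eq:system}
\begin{aligned}
&\cL Y=u+c_0Y,&&u=\min\{\Theta_1^{-1}(P),W_1\},&&\cL P=F_1+\Psi_1,\\
&\cB Y=v,&&v=\min\{\Theta_2^{-1}(P),W_2\},&&\cB P=F_2+\Psi_2,
\end{aligned}
\end{equation}
where
\[
\Psi_i=V_i\,(P-\Theta_i(W_i))_+,\qquad F_1=L_y'+(a_0+f_y')P,\qquad F_2=\ell_y',
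\]
and $0\le c_0\le C$.

We have $Y\le C$. Since $\Psi_i$ is a nonnegative multiple of $P$, the comparison principle bounds $|P|$ by the solution of $Aw=C$, $\partial_{\nu_A}w=C$. Thus $u$ and $v$ are bounded, and (E3) gives
\begin{equation}\label{eq:bounds}
|P|+|F_1|\le C,\qquad |F_2|+[F_2]_{1/2,\Gamma}+[Y]_{1/2,\Omega}\le C .
\end{equation}
Since $W_i\le CY/\eps$, (E1) shows that either $Y>0$ on $\Ob$ or $Y\equiv0$.

From now on suppose that $\zeta_i$ has order at most $m_i$. Statements that involve only interior balls will not use this hypothesis for $i=2$. For fixed $\eps$, the boundary data in \eqref{eq:system} are Lipschitz functions of $(x,Y,P)$. So $Y,P\in W^{2,k}(\Omega)$ for all $k<\infty$ \cite[Sec.~2.4]{Grisvard}.

Fix $s_*>0$, independent of $\eps$, with $2Y\le s_*$ and $-g_i(\cdot,y)\le s_*$. The length scales attached to a level $s$ of $Y$ are
\[
h_1(s)=\big(s/H_1(s)\big)^{1/2},\qquad h_2(s)=s/H_2(s).
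\]
They extend continuously to $s=0$, with $h_i(0)>0$.

\begin{lemma}
For $0<s\le s'\le s_*$ we have
\begin{gather}
c\le\frac{h_i(s')}{h_i(s)}\le C\Big(\frac{s'}s\Big)^{1/m_i},\qquad H_i(s)\le Cs^{1/m_i}\le Ch_i(s)\le C,\label{eq:h}\\
W_i\simeq H_i(Y),\qquad V_1\simeq h_1(Y)^{-2},\qquad V_2\simeq h_2(Y)^{-1},\label{eq:V}\\
W_i\le(m_i+CY^{1/3})V_iY,\label{eq:crit}\\
\cL Y\le Ch_1(s)^{-2}(Y+s),\qquad\cB Y\le Ch_2(s)^{-1}(Y+s).\label{eq:super}
\end{gather}
\end{lemma}

\begin{proof}
The quotient $t(\zeta_i^\eps)'/\zeta_i^\eps$ is a convex combination of $t\zeta_i'/\zeta_i$ and $1$. Hence, after enlarging $\Lambda$, \eqref{eq:order} holds for $\zeta_i^\eps$ on $(0,\zeta_i^{-1}(s_*)]$, and the quotient is at least $c$ there. Integration gives
\[
c(s'/s)^{1/m_i}\le H_i(s')/H_i(s)\le Cs'/s .
\]
Together with $H_i(s_*)\simeq1$, this yields \eqref{eq:h}. Next,
\[
\zeta_i^\eps(W_i)=-g_i(\cdot,y)\simeq Y,\qquad -g_i(\cdot,y)\le(1+CY)g_{iy}'(\cdot,y)Y.
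\]
So \eqref{eq:V} and \eqref{eq:crit} follow from the bounds on the quotient at $t=W_i\le CY^{1/3}$. Finally, $W_i\le CH_i(s)(1+Y/s)$, which gives \eqref{eq:super}.
\end{proof}

\section{Lipschitz continuity of optimal solutions and adjoint states}\label{sec:3}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A5)}, let $\zeta_1$ have order at most $3$, and let $(\bar y,\bar u,\bar v)$ be a local minimizer of \textup{(P)}.

\textup{(a)} The control $\bar u$ is locally Lipschitz in $\Omega$.

\textup{(b)} Suppose also that $\zeta_2$ has order at most $2$. Then $\bar y,\bar u\in C^{0,1}(\Ob)$ and $\bar v\in C^{0,1}(\Gamma)$. Moreover, there exist $\bar\phi\in C^{0,1}(\Ob)$, a function $0\le\psi_2\in L^\infty(\Gamma)$, and a measure $\psi_1\ge0$ on $\Ob$ with $\psi_1(\Ob\cap B_r(x))\le Cr^{N-1}$ for all balls, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item (adjoint equation) for all $w\in C^{0,1}(\Ob)$, with derivatives taken at $\bar y$,
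\begin{multline*}
\int_\Omega \big(a\nabla\bar\phi\cdot\nabla w+(a_0+f_y')\bar\phi w\big)\\
=\int_\Omega L_y'w+\int_{\Ob}g_{1y}'w\,d\psi_1+\int_\Gamma(\ell_y'+g_{2y}'\psi_2)w;
\end{multline*}
\item (stationarity) $(\Theta_1(\bar u)+\bar\phi)\,dx+\zeta_1'(\bar u)\psi_1=0$ as measures on $\Ob$, and $\Theta_2(\bar v)+\bar\phi+\zeta_2'(\bar v)\psi_2=0$ on $\Gamma$;
\item (complementarity) $(g_1(\cdot,\bar y)+\zeta_1(\bar u))\psi_1=0$ and $(g_2(\cdot,\bar y)+\zeta_2(\bar v))\psi_2=0$.
\end{enumerate}
\end{theorem}

The proof rests on five lemmas about system \eqref{eq:system}. The first says that a large multiple of $(Y+s)^{1/m_i}$ cannot almost touch $P$ from above.

\begin{lemma}\label{lem:touch}
For each $M\ge1$ there is $\eta>0$ such that the following situation is impossible. For some $i\in\{1,2\}$, $x_0\in\Ob$ and $s\in(0,s_*/2]$, with $\sigma=Y(x_0)+s$ and $U=(Y+s)/\sigma$,
\begin{gather}
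h_i(\sigma)\le\eta P(x_0),\label{eq:t1}\\
P\le P(x_0)\big[(1+\eta)U^{1/m_i}+\eta\big]\quad\text{in }\Omega_{h_i(\sigma)}(x_0),\label{eq:t2}
\end{gather}
and one of the following holds:
\begin{itemize}
\item $i=1$ and $h_1(\sigma)\le M\max\{h_2(\sigma),d(x_0)\}$;
\item $i=2$, $x_0\in\Gamma$ and $h_2(\sigma)\le\eta h_1(\sigma)$.
\end{itemize}
When $i=1$ and $h_1(\sigma)\le Md(x_0)$, no assumption on the order of $\zeta_2$ is needed.
\end{lemma}

\begin{proof}
Assume that the situation occurs with $\eta$ small. In this proof constants may depend on $M$, and all balls are centered at $x_0$. Put
\[
m=m_i,\qquad r=h_i(\sigma)/(8M),\qquad\theta=\sqrt\eta,\qquad\bar m=m+\theta .
\]
By \eqref{eq:t1}, \eqref{eq:bounds} and \eqref{eq:h}, $r\le C\eta$ and $\sigma\le C\eta^2$. Also $8r\le h_1(\sigma)$, and either $8r\le h_2(\sigma)$ or $\Gamma_{8r}=\emptyset$.

\emph{Step 1: an upper bound for $P$.} By \eqref{eq:super} at the level $\sigma$, we may apply (E1) to $1+U$, and we get $\int_{\Omega_{4r}}U\le Cr^N$. Since $\cL P\ge-C$ and $\cB P\ge-C$, \eqref{eq:t2} and (E2) give $P\le CP(x_0)$ in $\Omega_{2r}$.

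\emph{Step 2: a subsolution without potential.} On $\Ob\cap B_{2r}$ define
\[
Q=\frac P{P(x_0)}-\theta,\qquad T=\max\big\{Q_+^4U^{-4/\bar m},\tfrac12\big\},\qquad E=\{T>\tfrac12\}.
\]
We have $Q\le C$ and $Q\le(1+\eta)U^{1/m}$. Writing
\[
Q_+U^{-1/\bar m}=(Q_+U^{-1/m})^{m/\bar m}\,Q_+^{\theta/\bar m},
\]
we obtain $T\le1+C\theta$, while $T(x_0)\ge1-4\theta$. On $E$ we have $U^{1/\bar m}\le2Q$, and \eqref{eq:t2} gives $\theta\le2U^{1/m}+\eta$. Hence
\begin{equation}\label{eq:onE}
(\theta/4)^m\le U\le C,\qquad Q\ge\theta/8,\qquad Y\le C\sigma\qquad\text{on }E.
\end{equation}

Let $j\in\{1,2\}$ with $j\ge i$, so that $m_j\le m$. On $E$, \eqref{eq:h}--\eqref{eq:crit} give
\[
\Theta_j(W_j)\le C\sigma^{1/m}\le C\eta P(x_0)\le\theta P(x_0),\qquad W_j\le(m+C\eta^{2/3})V_jY\le\bar mV_jY .
\]
Put $\tilde V_1=V_1$ if $i=1$ and $\tilde V_1=0$ if $i=2$. Since $1/(P(x_0)Q)\le C\theta/r$ on $E$, system \eqref{eq:system} yields there
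\begin{align}
\frac{\cL Q}Q&\ge\tilde V_1-\frac{C\theta}{r^2},&\frac{\cB Q}Q&\ge V_2-\frac{C\theta}r,\label{eq:Q}\\
\frac{\cL U}U&\le\bar m\tilde V_1+\frac{C\theta}{r^2},&\frac{\cB U}U&\le\bar mV_2 .\label{eq:U}
\end{align}
For $i=2$, the first inequality in \eqref{eq:U} comes instead from \eqref{eq:super}, which gives $\cL U\le C\eta^2r^{-2}(1+U)$, together with $U\ge\eta/16$.

On $E$ write $T=e^{4w}$, $\xi=\nabla\log Q$ and $b=\bar m^{-1}\nabla\log U$. Then $\xi=\nabla w+b$, and so $2|b|_a^2+4|\nabla w|_a^2\ge\frac43|\xi|_a^2$. Since $\bar m\ge2$,
\[
\frac{\cL T}{4T}=\frac{\cL Q}Q-\frac{\cL U}{\bar mU}-|\xi|_a^2+\bar m|b|_a^2+4|\nabla w|_a^2\ge\frac13|\xi|_a^2-\frac{C\theta}{r^2}.
\]
The potentials cancel on the boundary as well, and $\cB T\ge-C\theta/r$ on $E\cap\Gamma$. Let $D=1+C_0\theta-T$, with $C_0$ chosen so that $D\ge\theta$. Then $D(x_0)\le C\theta$, and by Kato's inequality
\begin{equation}\label{eq:D}
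\cL D\le-c|\xi|^2\mathbf 1_E+C\theta r^{-2}\ \text{ in }\Omega_{2r},\qquad\cB D\le C\theta r^{-1}\ \text{ on }\Gamma_{2r}.
\end{equation}

\emph{Step 3: the potentials must be small.} Apply (E1) to $D$. Also test \eqref{eq:D} with $\chi^2/D$, where $\chi$ is a cut-off function between $B_r$ and $B_{2r}$. This gives
\[
\int_{\Omega_r}D\le C\theta r^N,\qquad\int_{\Omega_r}\Big(\frac{|\nabla D|^2}{D^2}+\frac{|\xi|^2\mathbf 1_E}D\Big)\le Cr^{N-2}.
\]
The function $\vartheta=(1-D/\sqrt\theta)_+$ is supported in $E$, and
\begin{gather*}
\int_{\Omega_r}(1-\vartheta)\le C\sqrt\theta\,r^N,\qquad\int_{\Omega_r}|\nabla\vartheta|^2\le Cr^{N-2},\\
\int_{\Omega_r\cap\{\vartheta>0\}}|\xi|^2\le C\sqrt\theta\,r^{N-2}.
\end{gather*}
By the trace inequality in $W^{1,1}$, also $\int_{\Gamma_{r/2}}(1-\vartheta)^2\le C\theta^{1/4}r^{N-1}$. Now let $\chi$ be a cut-off function between $B_{r/2}$ and $B_r$, and test \eqref{eq:Q} with $\chi\vartheta$:
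\begin{align*}
\int_\Omega\tilde V_1\chi\vartheta+\int_\Gamma V_2\chi\vartheta
&\le C\theta r^{N-2}+\int_{\{\vartheta>0\}}\big(\chi\vartheta|\xi|_a^2-a\xi\cdot\nabla(\chi\vartheta)\big)\\
&\le C\theta^{1/4}r^{N-2}.
\end{align*}
On the other hand, $h_i(Y)\le Cr$ on $E$ by \eqref{eq:onE}. So on $E$ we have $V_1\ge cr^{-2}$ if $i=1$, and $V_2\ge cr^{-1}$ if $i=2$, in which case $x_0\in\Gamma$. As $\vartheta$ is close to $1$ in mean, the left-hand side is at least $cr^{N-2}$. This is a contradiction for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:point}
We have $P\le C\min\{h_1(Y),\,h_2(Y)+d\}$ on $\Ob$. Without any assumption on the order of $\zeta_2$, we still have $dP\le Ch_1(Y)$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{2^{-j}s_*:1\le j\le j_0\}$, with $j_0$ so large that $h_i(2^{-j_0}s_*)\le2h_i(0)$ for $i=1,2$. For $s\in\Sigma$ put $Z_{i,s}=h_i(s)(1+Y/s)^{1/m_i}$. By \eqref{eq:h},
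\begin{equation}\label{eq:Z}
h_i(Y+s)\le CZ_{i,s},\qquad\min_{s\in\Sigma}Z_{i,s}\le Ch_i(Y).
\end{equation}
For the second bound, take the least $s\in\Sigma$ with $s\ge Y(x)$. Below, $\sigma$ and $U$ are as in Lemma~\ref{lem:touch}.

\emph{The second assertion.} Let $K$ be the maximum of $dP/Z_{1,s}$ over $\Ob\times\Sigma$, attained at $(x_0,s)$, and suppose that $K$ is large. Since $d$ and $P$ are bounded,
\[
h_1(\sigma)\le(C/K)\min\{d(x_0),P(x_0)\}.
\]
In $B_{h_1(\sigma)}(x_0)$ we then have
\[
P\le P(x_0)U^{1/3}d(x_0)/d\le(1+C/K)P(x_0)U^{1/3}.
\]
Lemma~\ref{lem:touch} with $i=M=1$ bounds $K$.

\emph{The first assertion.} For $s\in\Sigma$, let $\sigma_s$ be the largest $t\in[s,s_*]$ with $h_2(s)(t/s)^{1/2}\le h_1(t)$, and let $\sigma_s=s$ if there is no such $t$. Put
\[
R_s=h_1(\sigma_s),\qquad\omega_s(t)=\int_0^t\big(1+e^{-\sqrt{\tau/R_s}}\big)\,d\tau\in[t,2t].
\]
For a small $\kappa\in(0,1)$ and a large $M$, to be fixed in this order, define
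\[
Z=\min_{s\in\Sigma}\min\big\{Z_{1,s},\,M(Z_{2,s}+\kappa\,\omega_s(d))\big\}.
\]
Let $K=\max_{\Ob}P/Z$ be attained at $x_0$. By \eqref{eq:Z} it suffices to bound $K$, so assume $K\ge1$. The constants $c,C$ below do not depend on $\kappa$, $M$ or $K$.

Suppose first that $Z(x_0)=Z_{1,s}(x_0)$. Then $P\le P(x_0)U^{1/3}$ everywhere. By \eqref{eq:Z},
\[
h_1(\sigma)\le CP(x_0)/K,\qquad h_1(\sigma)\le CZ(x_0)\le CM(h_2(\sigma)+d(x_0)).
\]
Lemma~\ref{lem:touch} with $i=1$ bounds $K$ in terms of $M$.

Suppose next that $Z(x_0)=M(Z_{2,s}+\kappa\omega_s(d))(x_0)$. By \eqref{eq:Z} and continuity,
\begin{equation}\label{eq:layer}
M(Z_{2,s}+\kappa d)\le Ch_1(Y+s)\quad\text{near }x_0 .
\end{equation}
If $x_0\in\Gamma$, then $h_2(\sigma)\le Ch_1(\sigma)/M$ and $h_2(\sigma)\le CP(x_0)/K$. In $\Omega_{h_2(\sigma)}(x_0)$ we have $\omega_s(d)\le CZ_{2,s}(x_0)$, and hence $P\le P(x_0)(U^{1/2}+C\kappa)$. Lemma~\ref{lem:touch} with $i=2$ and parameter $1$ bounds $K$, provided $\kappa$ and $1/M$ are small. This fixes $\kappa$.

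It remains to treat $x_0\in\Omega$. We work near $x_0$ and write $h=h_1(Y+s)$ and $R=R_s$. For large $M$, \eqref{eq:layer} gives $Z_{2,s}\le h$. So $t=Y+s$ is admissible in the definition of $\sigma_s$, and $Y+s\le\sigma_s$. By \eqref{eq:h}, $h\le CR\le C$ and
\[
Z_{2,s}\le R\Big(\frac{Y+s}{\sigma_s}\Big)^{1/2}\le CR\Big(\frac hR\Big)^{3/2}.
\]
Concavity of the square root, \eqref{eq:super} at the level $Y+s$, and \eqref{eq:layer} give
\[
\cL Z_{2,s}\le CZ_{2,s}h^{-2}\le C(Rh)^{-1/2}\le C(M\kappa Rd)^{-1/2}.
\]
Moreover $d\le CR/(M\kappa)$. Thus for large $M$ we have $d\le R$, and we are in the collar of $\Gamma$ where $d$ is $C^{1,1}$. There $\cL\omega_s(d)\le-c(Rd)^{-1/2}+C$. Since $(Rd)^{-1/2}\ge c(M\kappa)^{1/2}$, we can fix $M$ so large that
\[
\cL\big(Z_{2,s}+\kappa\omega_s(d)\big)\le(Rd)^{-1/2}\big(C(M\kappa)^{-1/2}-c\kappa\big)\le-1 .
\]
The function $w=KM(Z_{2,s}+\kappa\omega_s(d))-P$ is nonnegative, vanishes at $x_0$, and satisfies $\cL w\le-KM+C$ near $x_0$. The strong maximum principle forces $KM\le C$.
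\end{proof}

The right-hand side in Lemma~\ref{lem:point} need not be uniformly Lipschitz, so we pass to its Lipschitz envelope. Put
\[
\rho=\min\{h_1(Y),h_2(Y)+d\},\qquad\varrho(x)=\min\Big\{r_0,\ \min_{x'\in\Ob}\big(\rho(x')+|x-x'|\big)\Big\}.
\]
The function $\varrho$ is positive and $1$-Lipschitz, and $\varrho\le\rho$.

\begin{lemma}\label{lem:env}
We have $P\le C\varrho$. Moreover,
\begin{equation}\label{eq:Psi}
V_1\le C\varrho^{-2},\qquad V_2\le C\varrho^{-1},\qquad\Psi_1\le C\varrho^{-1},\qquad\Psi_2\le C .
\end{equation}
\end{lemma}

\begin{proof}
It is enough to show that $P\le Cr$ in $\Omega_r(x')$ whenever $\rho(x')\le r$, and we may assume that $r$ is small. Let $h=h_1$ if $d(x')\ge4r$, and $h=\min\{h_1,h_2\}$ otherwise. In both cases $h(Y(x'))\le r$, and $P\le C(h(Y)+r)$ in $\Omega_{4r}(x')$ by Lemma~\ref{lem:point}.

Since $h(s_*)\ge c$, there is $s\in(Y(x'),s_*]$ with $h(s)=2r$. By \eqref{eq:super}, (E1) applies to $w=1+Y/s$ and gives $\int_{\Omega_{2r}(x')}w\le Cr^N$. By \eqref{eq:h}, $h(Y)\le Crw$. Now (E2) gives $P\le Cr$ in $\Omega_r(x')$. Finally, \eqref{eq:Psi} follows from \eqref{eq:V} and $\Psi_i\le V_iP_+$.
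\end{proof}

\begin{lemma}\label{lem:pos}
Let $Y>0$, $x\in\Ob$, $0<16\tau\le\varrho(x)$, and $P\ge0$ in $\Omega_{8\tau}(x)$. Then
\[
[\log Y]_{1/2,\Omega_\tau(x)}+[\log W_2]_{1/2,\Gamma_\tau(x)}+[\log V_2]_{1/2,\Gamma_\tau(x)}\le C\tau^{-1/2}.
\]
\end{lemma}

\begin{proof}
In $B_{8\tau}(x)$ both controls are nonnegative. By \eqref{eq:crit} and \eqref{eq:Psi}, $0\le\tau^2\cL Y\le CY$ and $0\le\tau\cB Y\le CY$ there. So (E1) and (E2) give $Y\simeq Y(x)$ in $\Omega_{2\tau}(x)$, and (E3) gives the bound for $\log Y$.

By (A4), $\log(-g_i(\cdot,y))-\log Y$ and $\log g_{iy}'(\cdot,y)$ are Lipschitz functions of $(x,Y)$. By \eqref{eq:order}, $\log H_i(s)$ is a Lipschitz function of $\log s$, and $\log(\zeta_i^\eps)'(t)$ is a Lipschitz function of $\log t$, uniformly in $\eps$. The other two bounds follow.
\end{proof}

\begin{lemma}\label{lem:lip}
The Lipschitz constants of $P$ and $u$ on $\Ob$, and of $v$ on $\Gamma$, are bounded independently of $\eps$. Without any assumption on the order of $\zeta_2$, the same holds for $P$ and $u$ on compact subsets of $\Omega$.
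\end{lemma}

\begin{proof}
\emph{Step 1: near the set $\{P\ge0\}$.} Let $P(x_0)\ge0$ and $r=\varrho(x_0)/64$. In $B_{32r}(x_0)$ we have $\varrho\simeq r$. So $P\le Cr$, $r^2|\cL P|\le Cr$ and $r|\cB P|\le Cr$ there. Applying (E1), (E2) and (E3) in turn to $Cr-P$, we get
\[
|P|\le Cr\ \text{ in }\Omega_{8r}(x_0),\qquad[P]_{1/2,\Omega_{4r}(x_0)}\le Cr^{1/2}.
\]
Let $x,x'\in\Gamma_{2r}(x_0)$ with $|x-x'|=\delta^2r$, $\delta>0$. We claim that
\[
|\Psi_2(x)-\Psi_2(x')|\le C\delta^{1/2}.
\]
As $\Psi_2$ is bounded, we may assume $\delta\le1/4$. Put $\tau=\delta r$. If $P$ is negative somewhere in $\Omega_{8\tau}(x)$, then $P\le C\delta^{1/2}r$ at $x$ and $x'$, so $0\le\Psi_2\le C\delta^{1/2}$ at both points. Otherwise, by Lemma~\ref{lem:pos}, the values of $V_2$ at $x$ and $x'$ agree up to a factor $1+O(\delta^{1/2})$, and so do those of $\Theta_2(W_2)$. This is also true, directly from the definitions, if $Y\equiv0$. The claim then follows from
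\[
V_2\le C/r,\qquad V_2\Theta_2(W_2)\le C,\qquad|P|\le Cr,\qquad|P(x)-P(x')|\le C\delta r .
\]
Thus $r^{1/4}[\Psi_2]_{1/4,\Gamma_{2r}(x_0)}\le C$, and (E3) gives $|\nabla P|\le C$ in $\Omega_r(x_0)$.

\emph{Step 2: the set $\{P<0\}$.} Let $P(x_0)<0$, and let $t\in(0,\infty]$ be the distance from $x_0$ to $\{P\ge0\}$. In $B_t(x_0)$ both $\Psi_i$ vanish. If $t\ge r_0/2$, then \eqref{eq:bounds} and (E3) bound $\nabla P(x_0)$.

Otherwise let $x_1$ be a nearest point of $\{P\ge0\}$. If $t<\varrho(x_1)/64$, Step~1 applies. If not, Lemma~\ref{lem:env} gives $P\le Ct$ in $\Omega_{4t}(x_1)$. Since $\Psi_i\ge0$, we may apply (E1) to $Ct-P$, and we obtain $\int_{\Omega_{2t}(x_1)}|P|\le Ct^{N+1}$. Then (E2) for $\pm P$ gives $|P|\le Ct$ in $\Omega_{t/2}(x_0)$, and (E3) gives $|\nabla P(x_0)|\le C$. Hence $P$ is uniformly Lipschitz.

\emph{Step 3: the controls.} They vanish if $Y\equiv0$, so let $Y>0$. For fixed $\eps$ the functions $W_i$ are Lipschitz, and $\Theta_i^{-1}(P)$ is uniformly Lipschitz. By \eqref{eq:system}, it suffices to bound $\nabla W_i$ (the tangential gradient if $i=2$) at almost every $x$ with $\Theta_i(W_i(x))<P(x)$.

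For such $x$ put $\tau=cP(x)$ with $c$ small. Then $16\tau\le\varrho(x)$, $P\simeq\tau$ in $\Omega_{8\tau}(x)$, and $W_i(x)\le C\tau$. On $\Gamma_\tau(x)$ we have
\[
\log v=\min\{\log\Theta_2^{-1}(P),\log W_2\}.
\]
By Lemma~\ref{lem:pos} and its proof, $[\log v]_{1/2,\Gamma_\tau(x)}\le C\tau^{-1/2}$, and $Y$, $\tau^2|\cL Y|$ and $\tau v$ are at most $CY(x)$ in $B_\tau(x)$. So (E3) gives $|\nabla Y(x)|\le CY(x)/\tau$, and
\[
|\nabla W_i(x)|\le CW_i(x)\big(1+|\nabla\log Y(x)|\big)\le C .
\]

\emph{Step 4: the interior version.} Let $\Omega'\Subset\Omega''\Subset\Omega$. Decrease $r_0$ so that it is much smaller than $\operatorname{dist}(\Omega',\partial\Omega'')$ and $\operatorname{dist}(\Omega'',\Gamma)$. Define $\varrho$ with $\rho=h_1(Y)$ and with $x'$ ranging over $\overline{\Omega''}$. The proof of Lemma~\ref{lem:env} now uses only $h=h_1$ and the second assertion of Lemma~\ref{lem:point}. Lemma~\ref{lem:pos} and Steps~1--3, applied near $\Omega'$, involve only balls contained in $\Omega''$, so no boundary term occurs.
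\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $z_\eps=(u_\eps,v_\eps)$ from Lemma~\ref{lem:approx}. The modified $L$ satisfies (A3) and the $z_\eps$ are bounded, so the lemmas apply with constants independent of $\eps$. Part (a) follows from the interior assertion of Lemma~\ref{lem:lip}.

In case (b), along a subsequence, $u_\eps$, $v_\eps$ and $-P_\eps$ converge uniformly to Lipschitz functions $\bar u$, $\bar v$ and $\bar\phi$. Elliptic regularity then gives $\bar y\in W^{2,k}(\Omega)$ for all $k<\infty$, so $\bar y$ is Lipschitz. The boundary multipliers are bounded in $L^\infty(\Gamma)$ by \eqref{eq:Psi}. Test the equation for $P_\eps$ with a cut-off function between $B_r(x)$ and $B_{2r}(x)$. Since $\Psi_2\ge0$ and $|\nabla P_\eps|\le C$, we get
\[
\int_{\Omega_r(x)}\Psi_1\le Cr^{N-1}.
\]
So along a further subsequence the multipliers converge weakly$^*$, in $C(\Ob)^*$ and $L^\infty(\Gamma)$ respectively, to $\psi_1$ and $\psi_2$ with the stated bounds. In conditions (i)--(iii) for (P$_\eps$), every factor multiplying a multiplier converges uniformly, and the extra term $y_\eps-\bar y$ tends to zero. These conditions therefore pass to the limit.
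\end{proof}

\section{Sharpness of the orders}\label{sec:4}

In this section $N=p=q=2$, $\lambda_i=\mu_i=\frac12$, $f=0$, and
\begin{equation}\label{eq:data}
A=-\Delta+a_0,\qquad g_1=y,\qquad g_2=2y,\qquad\zeta_i(t)=|t|^{\gamma_i-1}t,
\end{equation}
with $\gamma_1>1$ and $\gamma_2\ge1$.

\begin{theorem}\label{thm:sharp}
For each pair of exponents listed below, there are a smooth planar domain and $C^\infty$ functions $a_0,L,\ell$ satisfying \textup{(A1)--(A3)} such that \textup{(P)} with the data \eqref{eq:data} has a unique global minimizer, with the stated property.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\gamma_1>3$: near some interior point, $\bar u$ is not $C^{0,\alpha}$ for any $\alpha>2/(\gamma_1-1)$.
\item If $2<\gamma_1\le\gamma_2$: $\bar u$ is not Lipschitz on $\Ob$.
\item If $\gamma_1=3$: every multiplier $\psi_1$ satisfying \textup{(i)--(iii)} charges a circle in $\Omega$.
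\end{enumerate}
\end{theorem}

We write $\cD=\Delta-a_0$ and begin with a sufficient condition for optimality.

\begin{lemma}\label{lem:suff}
Let $0\le Y\in W^{2,4}(\Omega)$ and $P\in H^1(\Omega)$. Put $u=\cD Y$ and $v=\cB Y$. Suppose that $u$ is continuous and
\[
u\le Y^{1/\gamma_1}\ \text{ in }\Omega,\qquad P=v\le(2Y)^{1/\gamma_2}\ \text{ on }\Gamma .
\]
Suppose further that a finite measure $\psi\ge0$ on $\Omega$, concentrated on $\{u=Y^{1/\gamma_1}\}$, satisfies
\[
(P-u)\,dx=\zeta_1'(u)\psi,\qquad\cD P=G_1+\psi,\qquad\cB P=G_2
\]
with $G_1\in C^\infty(\Ob)$ and $G_2\in C^\infty(\Gamma)$. Then $(-Y,u,v)$ is the unique global minimizer of \textup{(P)} for some smooth $L,\ell$ satisfying \textup{(A3)}.
\end{lemma}

\begin{proof}
Take $L=G_1y+\Xi(y)$ and $\ell=G_2y+\Xi(y)$, where $\Xi$ is smooth, convex, constant near the range of $-Y$, and large enough that $L,\ell\ge0$. Let $(\tilde y,\tilde u,\tilde v)$ be another feasible point. Convexity, which is strict in the controls, and Green's formula give
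\[
I(\tilde y,\tilde u,\tilde v)-I(-Y,u,v)>-\int_\Omega(\tilde y+Y)\,d\psi-\int_\Omega(P-u)(\tilde u-u)\,dx .
\]
The part of $\psi$ on $\{u=Y=0\}$ makes a nonnegative contribution, by \eqref{eq:sign}. The rest of $\psi$ is absolutely continuous and lives where $u^{\gamma_1}=Y>0$. There, by convexity of $t\mapsto t_+^{\gamma_1}$, (P.3) and \eqref{eq:sign},
\[
\tilde y+Y+\zeta_1'(u)(\tilde u-u)\le\tilde y+\tilde u_+^{\gamma_1}\le0 .
\]
So the right-hand side above is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $\Omega=B_1(0)$, $\alpha=2/(\gamma_1-1)$ and $\beta=\alpha+2=\gamma_1\alpha$. Let $Y=c_*|x|^\beta$, where $c_*>0$ solves $c_*\beta^2=c_*^{1/\gamma_1}$. Then $\Delta Y=Y^{1/\gamma_1}$. Choose a smooth $a_0\ge0$ that vanishes in $B_{1/2}$ and equals $\beta^2+\beta$ on $\Gamma$. Then $u\le Y^{1/\gamma_1}$, with equality in $B_{1/2}$, and $u=v=-c_*\beta$ on $\Gamma$.

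Let $0\le\chi\in C_c^\infty(B_{1/2})$ equal $1$ near $0$, and put
\[
P=\Big(1+\frac\alpha2\chi\Big)u,\qquad\psi=\frac{\alpha^2\beta}{2|x|^2}\,\chi u\in L^1(\Omega).
\]
In $B_{1/2}$ we have $\zeta_1'(u)=|x|^2/(\alpha\beta)$, so $P-u=\zeta_1'(u)\psi$. Near $0$ we have $\Delta P=\psi$, so $G_1=\cD P-\psi$ is smooth. Lemma~\ref{lem:suff} applies, and $\bar u=c_*\beta^2|x|^\alpha$ near $0$.

\medskip
(b) Write $\gamma=\gamma_1$, denote points by $(x,t)$, and let $a_0=1$. Let $\Omega\subset\{t>0\}$ be a smooth bounded domain containing $(-2,2)\times(0,2)$. Fix $n\in\mathbb N$ and an open interval $\mathcal I\subset(-1,1)$. We shall construct $(Y,P,\psi)$ as in Lemma~\ref{lem:suff}, supported in $\mathcal I\times[0,1]$, such that
\begin{equation}\label{eq:small}
\|Y\|_{W^{2,4}}+\|P\|_{H^1}+\|u\|_\infty+\|\psi\|_\infty+\|G_1\|_{C^n}+\|G_2\|_{C^n}\le2^{-n}
\end{equation}
and the Lipschitz constant of $u$ exceeds $n$. The sum of such triples over disjoint intervals $\mathcal I_n$ again satisfies the hypotheses of Lemma~\ref{lem:suff}, and this proves (b).

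\emph{Step 1: a smooth state that violates the constraint only near one point.} Let $\chi_1\in C_c^\infty(\mathcal I;[0,1])$ equal $1$ at exactly one point $x^*$. Let $\chi_2\in C_c^\infty((-1,1);[0,1])$ equal $1$ near $0$. Put $\varphi=\chi_1(x)^8$ and $b=\chi_1(x)^4\chi_2(t)^4$. For small $\delta>0$ and $\tau\in[\frac12,1]$ let
\[
Y_\tau=\delta b\Big(t+\frac{t^2}2\Big)+\tau\delta^\gamma\chi_2(t)^8\Big(\varphi+\frac{t^2}2(\varphi-\varphi'')\Big).
\]
On $\{t=0\}$ we have $\cD Y_\tau=\partial_tY_\tau=\delta b$. The function $Y_\tau$ is $\delta b$ times a smooth function that is bounded in $C^3$ uniformly in $\delta$ and $\tau$. Hence $|\cD Y_\tau-\delta b|\le C\delta tb^{1/2}$. Also $Y_\tau\ge\frac12\delta tb+\tau\delta^\gamma b^2$. Since $\gamma>2$, for small $\delta$ we obtain
\begin{equation}\label{eq:gap}
Y_\tau-(\cD Y_\tau)_+^\gamma\ge\tfrac14\delta tb+\delta^\gamma b^2(\tau-b^{\gamma-2}).
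\end{equation}
For $\tau=1$ the right-hand side is positive on $\{b>0,\,t\geq 0\}$, except at $z^*=(x^*,0)$. At that point
\[
Y_\tau=\tau\delta^\gamma,\qquad\cD Y_\tau=\delta,\qquad\partial_t(Y_1^{1/\gamma})=\delta^{2-\gamma}/\gamma .
\]
Fix $\delta$ so small that $\delta^{2-\gamma}/\gamma>2n$ and $\|Y_1\|_{C^{n+4}}$ is much smaller than $2^{-n}$.

\emph{Step 2: activating the constraint.} Let $O\subset O'$ be closed half-discs in $\Ob$ centered at $z^*$, with radii $r$ and $2r$. Take $r$ so small that $b>0$, $Y_1\ge\delta^\gamma/2$ and $\partial_t(Y_1^{1/\gamma})>2n$ on $O'$. For $\tau$ near $1$ and $(w,\pi)$ in the closed ball of radius $\delta^\gamma/8$ in $C(\Ob)^2$, put
\[
e=\mathbf 1_O\big(\cD Y_\tau+\pi-(Y_\tau+w)^{1/\gamma}\big)_+,\qquad\psi=\gamma^{-1}(Y_\tau+w)^{1/\gamma-1}e,
\]
with both functions equal to zero outside $O$. Define $(\tilde w,\tilde\pi)$ by
\[
\cD\tilde\pi=\psi,\quad\cB\tilde\pi=0,\qquad\cD\tilde w=\tilde\pi-e,\quad\cB\tilde w=\tilde\pi .
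\]
By $H^2$-regularity, the map $(w,\pi)\mapsto(\tilde w,\tilde\pi)$ has Lipschitz constant at most $C_\delta|O|^{1/2}$. We fix $r$ so that this is at most $\frac12$. By \eqref{eq:gap}, the image of $(0,0)$ tends to zero as $\tau\to1$. So for $\tau<1$ close to $1$ there is a fixed point $(w,\pi)$.

As $\tau\to1$, we have $e,\psi\to0$ uniformly and $w,\pi\to0$ in $W^{2,4}(\Omega)$. By \eqref{eq:gap}, the support of $e$ shrinks to $z^*$. Hence $e$ is continuous, and $w,\pi\to0$ in $C^\infty(\overline{\Omega\setminus O})$. Moreover $e\not\equiv0$. Otherwise $w=\pi=0$, and then $e(z^*)=\delta(1-\tau^{1/\gamma})>0$.

\emph{Step 3: localization.} Let $\chi_0$ be a smooth cut-off function that equals $1$ near $O$ and is supported in $B_{2r}(z^*)$. Put
\[
k(x)=\big(\cD(\chi_0w)+e-\partial_t(\chi_0w)\big)(x,0).
\]
This function vanishes near the base of $O$, is smooth, and tends to zero in $C^\infty$ as $\tau\to1$. Let $\chi_3(t)$ be a cut-off function equal to $1$ near $0$, with support so small that $k\chi_3$ vanishes on $\Ob\setminus O'$. Set
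\[
Y=Y_\tau+\chi_0w-\tfrac12t^2k(x)\chi_3(t),\qquad u=\cD Y,\qquad P=u+e .
\]
By the choice of $k$, $P=\cB Y=v$ on $\Gamma$. Near $O$ we have $P=\cD Y_\tau+\pi$. So $u=\min\{P,Y^{1/\gamma}\}$ on $O$, the function $\psi$ vanishes where $u<Y^{1/\gamma}$, and $P-u=\zeta_1'(u)\psi$.

Near $O$, the functions $G_1=\cD P-\psi$ and $G_2=\cB P$ equal $\cD^2Y_\tau$ and $\cB\cD Y_\tau$. They are therefore smooth everywhere, and they converge in $C^\infty$ to $\cD^2Y_1$ and $\cB\cD Y_1$. This gives \eqref{eq:small} for $\tau$ near $1$.

It remains to check feasibility for $\tau$ near $1$. Clearly $0\le Y\le1$. Outside $O'$ and where $b^{\gamma-2}\le\frac12$, \eqref{eq:gap} gives $u\le Y^{1/\gamma}$. On the rest of $\Ob\setminus O$, the right-hand side of \eqref{eq:gap} for $\tau=1$ has a positive lower bound, so the inequality persists. On $\Gamma$,
\[
v=u+e\le Y^{1/\gamma_2}+e\le(2Y)^{1/\gamma_2},
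\]
because $\gamma\le\gamma_2$ and $e$ is small and supported where $Y\ge\delta^\gamma/4$. Finally, on the nonempty relatively open set $\{e>0\}$ we have $\partial_tu=\partial_t(Y^{1/\gamma})>n$.

\medskip
(c) Let $\Omega=B_1(0)$, $a_0=1$, $w=(\frac14-|x|^2)_+$ and $Y=w^3/27$. Then
\[
u=\cD Y=(6w-36w^2-w^3)/27,
\]
and $u<w/3=Y^{1/3}$ in $B_{1/2}$. Put $P=u$. In $B_{1/2}$, $\cD P$ is a polynomial that equals $-96/27$ on $\partial B_{1/2}$. Extend it to a smooth function $G_1$ that is negative for $|x|\ge\frac12$. Then $\cD P=G_1+\psi$ and $\cB P=0$, with
\[
\psi=-G_1\mathbf 1_{\{|x|>1/2\}}\,dx+\tfrac29\,\mathcal H^1|_{\partial B_{1/2}}.
\]
So Lemma~\ref{lem:suff} applies. For any multipliers, (iii) gives $\psi_1=0$ in $B_{1/2}$, while $\zeta_1'(\bar u)=0$ outside $B_{1/2}$. Then (ii) gives $\bar\phi=-\bar u$, and (i) gives $\psi_1=\psi$ in $\Omega$.
\end{proof}

\begin{remark}
\textup{For $\zeta_1=\zeta_2=|t|^{\gamma-1}t$ the two theorems give a complete answer. Optimal controls are globally Lipschitz for all data satisfying (A1)--(A4) if and only if $\gamma\le2$. The control $\bar u$ is locally Lipschitz for all such data if and only if $\gamma\le3$. For unequal powers, we do not decide Lipschitz continuity up to the boundary when $\gamma_1\le2<\gamma_2$ or $2<\gamma_2<\gamma_1\le3$.}
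\end{remark}

\end{document}
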